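\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathfrak B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hm}{H_2^{(\alpha)}}
\newcommand{\hm}{h_2^{(\alpha)}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{\emph{#1}}}

\title{Reliability Functions of Clifford Decoupling and Linear Hashing\\
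at Every Finite R\'enyi Order Above Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a decoupling theorem for the sandwiched R\'enyi divergence of every real order $\alpha\in(2,\infty)$. For any state and any channel with qubit input, apart from two cases with zero error, we determine when a random Clifford unitary decouples and find its exact reliability function. The formula combines sandwiched conditional entropies with the mixed-order ones of Li, Qiu and Zhang. Although the Clifford group is only a 3-design, it matches the Haar exponent at all these orders, and no ensemble has a larger exponent in the worst input basis. Likewise, random linear hashing attains the reliability function of random binning against quantum side information. This is optimal for the worst labelling of the source, and any superlinear seed length suffices.

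We also show that quantum side information increases the optimal seed length at these orders. Suppose that $m$ bits are extracted from $n$ bits with error $2^{-t}$, and that the entropy and the entropy deficiency both exceed $\alpha(m+t)+C_\alpha\log n$. Against classical adversaries the optimal seed has $(\alpha-1)m+t+O(\log n)$ bits. Against quantum adversaries every hash family needs $(\alpha-1)m+\alpha t-O(1)$ bits. Up to $O(\log n)$, this bound is exact when $t\ge m$, and exact to leading order when the entropy rate tends to one.
\end{abstract}

\section{Introduction}

Many coding theorems in quantum information theory come down to estimating the expectation of a matrix trace functional. In the leftover hash lemma \cite{Renner,TSSR} and the decoupling theorem \cite{DBWR}, the functional is quadratic. This is what makes them practical. Only two moments matter, so a random function can be replaced by a random linear map, and a Haar unitary by a Clifford circuit.

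Functionals of higher degree give stronger guarantees. The sandwiched R\'enyi divergence \cite{MDSFT,WWY} is
\[
D_\alpha(\rho\|\sigma)=\frac{1}{\alpha-1}\log Q_\alpha(\rho\|\sigma),\qquad
Q_\alpha(\rho\|\sigma)=\Tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
\]
If $Q_\alpha(\rho\|\sigma)\le1+\eps$, an event of probability $p$ in the ideal state $\sigma$ has probability at most $(1+\eps)^{1/\alpha}p^{1-1/\alpha}$ in the real state $\rho$. At order two, this guarantee for rare events loses a square root.

Li, Qiu and Zhang \cite{LQZ} found that above order two the error also depends on the mixed-order divergence
\[
D_2^{(\alpha)}(\rho\|\sigma)=\log\Tr\rho\,\sigma^{\frac{1-\alpha}{\alpha}}\rho\,\sigma^{-\frac1\alpha}.
\]
Let $H_\alpha$ and $\Hm$ be the conditional entropies induced by the two divergences. They showed that random binning at a rate $R<H_\alpha(X|E)$ has reliability function
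\begin{equation}\label{eq:LQZ}
\min\big\{\Hm(X|E)-R,\ (\alpha-1)(H_\alpha(X|E)-R)\big\},
\end{equation}
and gave a parallel formula for soft covering with independent codewords.

Random binning needs an exponentially long seed, and above order two it cannot be replaced by an arbitrary two-universal family (Remark~\ref{rem:super}). Can efficient schemes reach this level of security against a quantum adversary? Does the same hold for decoupling? How much randomness is needed? For every real $\alpha\in(2,\infty)$ we prove the following. As in \cite{LQZ}, the divergence includes the register holding the seed, so it is $Q_\alpha$ that is averaged.

\begin{enumerate}
\item Averages over random subspaces (Sect.~\ref{sec:tools}). A vector space over a finite field acts on a positive matrix, and we average the matrix over a uniformly random subspace, or over a random binary Lagrangian subspace. Theorem~\ref{thm:sub} gives a dimension-free bound on the resulting Jensen gap of $\Tr(\cdot)^\alpha$. For a fixed field it has the same order as the bound for independent samples, although Rosenthal's inequality fails for these averages.

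\item Quantum decoupling (Sect.~\ref{sec:dec}). Let $A$ consist of qubits. Let $\rho_{AE}$ be a state in which $A$ is not already uniform and independent of $E$, and let $\cT$ be a nonconstant channel on $A$ with Choi state $\tau_{A'C}$. Put $h_\alpha=H_\alpha(A|E)_\rho+H_\alpha(A'|C)_\tau$, and define $\hm$ in the same way. On many copies, a random Clifford unitary decouples if and only if $h_\alpha>0$, and its reliability function is then
\[
\min\big\{\hm,\ (\alpha-1)h_\alpha\big\}.
\]
Haar measure has the same exponent, and so does the best ensemble for the worst input basis (Theorem~\ref{thm:dec}).

\item Linear hashing and linear codes (Sect.~\ref{sec:pa}). Explicit linear hash families attain \eqref{eq:LQZ} for all sources that are not already perfect keys, at all finite orders above two simultaneously. Any seed length $\omega(n)$ suffices, and no family has a larger exponent for the worst labelling of the source (Theorem~\ref{thm:pa}). For dyadic input distributions, random affine codes attain the soft covering exponent of independent codewords (Corollary~\ref{cor:sc}).

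\item Seed length (Sect.~\ref{sec:seed}). Consider extracting $m$ bits with error $2^{-t}$ from every $n$-bit source of entropy at least $k$, where
$\alpha(m+t)+C_\alpha\log n\le k\le n-\alpha(m+t)$.
With classical side information the optimal seed length is $(\alpha-1)m+t+O(\log n)$. With quantum side information it is at least
\[
(\alpha-1)m+\alpha t-8\alpha .
\]
Up to $O(\log n)$, this bound is always within a factor of two of the optimum. It is exact if $t\ge m$, and exact to leading order if $k/n\to1$ (Theorem~\ref{thm:seed}). The factor $\alpha$ in front of $t$ comes from the mixed-order divergence.
\end{enumerate}

Items 2 and 3 cannot be obtained by matching moments. The multiqubit Clifford group is not a 4-design \cite{Webb,Zhu}, and the values of a binary linear map are not 4-wise independent. We instead enlarge the subspace by one vector at a time, so that each step needs only pairwise independence. The number of steps is unbounded, so the one-step estimate must have exactly the right leading coefficient.

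\emph{Prior works.} The closest work is \cite{LQZ}. We use its trace estimates (Lemma~\ref{lem:LQZ}), and Lemma~\ref{lem:square} is a centered counterpart of its Lemma~10. Strong converse exponents were treated in \cite{LQZ2}. Earlier decoupling bounds and exponents use R\'enyi orders at most two \cite{Dupuis,BCY,chi}. Exact trace-distance exponents for random binning and for Haar decoupling by partial trace appear in \cite{CGLQ}, and optimal exponents of universal extraction are studied in \cite{RC}.

For classical sources, higher-order guarantees are known for linear codes \cite{PB1,YL} and for hash families with higher independence \cite{PB2}, and $\ell_\infty$ guarantees are known for linear hashing \cite{DD}. The idea of growing the kernel of a linear map step by step comes from classical hashing \cite{ADMPT,JKZ}. The block-matrix argument in Proposition~\ref{prop:step} follows Kittaneh \cite{Kittaneh}.

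Particular extractors are known to fail against quantum side information \cite{GKKRW}, and spectral extractors need long seeds \cite{BFSS}. Item 4 separates the optimal seed lengths themselves. Its adversary holds a variant of a quantum fingerprint \cite{BCWW}. Its upper bounds build on almost universal hashing \cite{TSSR} and on sampling with bounded independence \cite{BR}; see \cite{CW} for the relation between matrix samplers and quantum-proof extractors.

The paper proceeds as follows. Sect.~\ref{sec:pre} fixes notation and Sect.~\ref{sec:tools} proves the matrix estimates. Sects.~\ref{sec:dec}--\ref{sec:seed} treat the three operational problems, and Sect.~\ref{sec:con} lists open questions. The standard facts (F1)--(F5) are stated in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Notation}

All Hilbert spaces are finite-dimensional, logarithms are binary, and inverses are taken on supports. The maximally mixed state is $\pi_A$, and $\|\cdot\|_p$ is the Schatten norm. \emph{Throughout, $\alpha\in(2,\infty)$.} The constants implicit in $\lesssim$ and $O(\cdot)$, and those written $C,C_0,C_\alpha$, depend only on $\alpha$.

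For $\sigma\ge0$ with eigenvalues $\lambda_i$, and Hermitian $Y$ supported on the support of $\sigma$, put
\begin{equation}\label{eq:chi}
\Gamma_\sigma(Y)=\sigma^{\frac{1-\alpha}{2\alpha}}Y\sigma^{\frac{1-\alpha}{2\alpha}},\qquad
\chi_\sigma(Y)=\Tr\Gamma_\sigma(Y)^2\sigma^{\frac{\alpha-2}{\alpha}}
=\sum_{i,j}|Y_{ij}|^2\lambda_i^{-\frac1\alpha}\lambda_j^{\frac{1-\alpha}{\alpha}}.
\end{equation}
The two conditional entropies are
\[
H_\alpha(A|E)_\rho=-D_\alpha(\rho_{AE}\|\one\otimes\rho_E),\qquad
\Hm(A|E)_\rho=-\log\chi_{\one\otimes\rho_E}(\rho_{AE}).
\]
Both are additive and invariant under isometries on $A$, and $H_\alpha\le\Hm\le H_2$ \cite[Sect.~3]{LQZ}. We also use data processing for $D_\alpha$, and the bound $D_\alpha(\rho\|\sigma)\le\log\lambda$ for a state $\rho\le\lambda\sigma$ \cite{Tomamichel}.

Call $\rho_{AE}$ \emph{trivial} if it equals $\pi_A\otimes\rho_E$, and define
\[
\nu(\rho)=1-2^{\Hm(A|E)_\rho}/|A|.
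\]
For states, $\chi_\sigma(\rho)=1+\chi_\sigma(\rho-\sigma)$. Hence $0\le\nu(\rho)<1$, with $\nu(\rho)=0$ only for trivial states. Additivity gives $\nu(\rho^{\otimes n})\ge\nu(\rho)$.

Our errors have the form $\eps=\E\,Q_\alpha-1$, so the corresponding divergence is $\frac{1}{\alpha-1}\log(1+\eps)$. When $\eps_n\to0$, the divergence and $\eps_n$ have the same exponential decay rate. We call $\lim_n-\frac1n\log\eps_n$ the \emph{reliability function}.

\subsection{A Known Trace Estimate}

For $X,B\ge0$ define
\[
\cB(X,B)=\Tr X^\alpha-\Tr B^\alpha-\alpha\Tr B^{\alpha-1}(X-B).
\]

\begin{lemma}[{\cite[Theorem 7, Lemma 8, Proposition 9]{LQZ}}]\label{lem:LQZ}
Let $X,B\ge0$ and $H=X-B$. Then
\begin{gather}
\Tr HX^{\alpha-2}H\lesssim\Tr HB^{\alpha-2}H+\|H\|_\alpha^\alpha,\label{eq:base}\\
\max\big\{\Tr HB^{\alpha-2}H,\ 2^{1-\alpha}\|H\|_\alpha^\alpha\big\}\le\cB(X,B)\lesssim\Tr HB^{\alpha-2}H+\|H\|_\alpha^\alpha.\label{eq:breg}
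\end{gather}
\end{lemma}

For states $\rho,\sigma$ one has $Q_\alpha(\rho\|\sigma)-1=\cB(\Gamma_\sigma(\rho),\sigma^{1/\alpha})$. Therefore
\begin{equation}\label{eq:states}
\chi_\sigma(\rho-\sigma)\le Q_\alpha(\rho\|\sigma)-1\lesssim\chi_\sigma(\rho-\sigma)+\|\Gamma_\sigma(\rho-\sigma)\|_\alpha^\alpha .
\end{equation}

\section{Mathematical Tools and Estimates for Random Subspaces}\label{sec:tools}

Let $V$ be a finite-dimensional vector space over $\F_q$. Suppose that its additive group acts on matrices by unitary conjugations $g_v$. For a subspace $L$, put
\[
\cE_L=\frac1{|L|}\sum_{v\in L}g_v .
\]
This map is unital, completely positive, self-adjoint for the trace pairing, and contractive in each Schatten norm. Moreover $\cE_L\cE_{L'}=\cE_{L+L'}$. In this section $B\ge0$ is a $V$-invariant matrix, and for Hermitian $H$ we write
\[
\Xi(H)=\Tr HB^{\alpha-2}H,\qquad W(H)=\|H\|_\alpha^\alpha,\qquad \eta=\frac{\alpha-2}{\alpha^3}.
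\]

\begin{theorem}\label{thm:sub}
Let $X\ge0$, $B=\cE_VX$ and $H=X-B$. Suppose that either
\begin{enumerate}
\item[(a)] $L$ is uniform among the subspaces of $V$ of a given dimension, or
\item[(b)] $q=2$, the space $V$ carries a symplectic form, and $L$ is uniform among its Lagrangian subspaces, that is, those with $L=L^\perp$.
\end{enumerate}
Then
\begin{equation}\label{eq:sub}
\E\,\cB(\cE_LX,B)\lesssim q^{1/\eta}\left(\frac{\Xi(H)}{|L|}+\frac{W(H)}{|L|^{\alpha-1}}\right).
\end{equation}
\end{theorem}

One may replace $H$ by $X$ on the right, because $\Xi(X)=\Xi(H)+\Xi(B)$ and $\|H\|_\alpha\le2\|X\|_\alpha$.

\begin{remark}
Let $\F_2^a$ act by translation on diagonal matrices, and let $X(x)=1+(-1)^{x_1}$. If $1\ll|L|\ll|V|$, then $\cE_LH=H$ with probability about $1/|L|$. Thus $\E W(\cE_LH)$ has order $W(H)/|L|$. For $|L|$ independent translates the order is $W(H)/|L|^{\alpha/2}$. So the Rosenthal inequality used in \cite{LQZ} is false for random subspaces. Theorem~\ref{thm:sub} says that the quadratic term absorbs this failure.
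\end{remark}

We first estimate a square function.

\begin{lemma}\label{lem:square}
Let $H\ge-B$ be Hermitian and let $K\subseteq V$ be a subspace. Put
\[
G=\Xi(H)+W(H),\qquad N=\Xi(H)+W(\cE_KH).
\]
Then
\[
\Tr\big(\cE_K(H^2)\big)^{\alpha/2}\lesssim G^{\frac12+\frac1\alpha}N^{\frac12-\frac1\alpha}.
\]
\end{lemma}

\begin{proof}
Write $S=\cE_K(H^2)$, $\Delta=\cE_KH$, $P=H+2B$ and $Y=\cE_KP=\Delta+2B$. Since $\pm H\le P$, there is a Hermitian contraction $u$ with $H=P^{1/2}uP^{1/2}$. Applying \eqref{eq:base} to the pair $(P,2B)$ gives
\[
R:=\Tr HP^{\alpha-2}H\lesssim G.
\]
Also $\Tr SB^{\alpha-2}=\Xi(H)\le N\le G$ and $\|S\|_{\alpha/2}\le G^{2/\alpha}$. It therefore suffices to prove
\begin{equation}\label{eq:sq}
\big(\Tr S^{\alpha/2}\big)^2\lesssim R\,\big(\Tr SB^{\alpha-2}+\|S\|_{\alpha/2}\|\Delta\|_\alpha^{\alpha-2}\big).
\end{equation}

\step{The case $\alpha\ge3$:} Let $(e_i)$ be an orthonormal eigenbasis of $S$ with eigenvalues $s_i$. Define positive functionals
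\[
\varphi_i(Z)=\langle e_i,\cE_K(P^{1/2}uZuP^{1/2})e_i\rangle .
\]
Then $\varphi_i(P)=s_i$ and $\varphi_i(\one)\le y_i:=\langle e_i,Ye_i\rangle$. The numbers $r_i=\varphi_i(P^{\alpha-1})$ sum to $R$. H\"older's inequality on the spectrum of $P$ gives $s_i^{\alpha-1}\le y_i^{\alpha-2}r_i$. By Cauchy--Schwarz,
\[
\Big(\sum_is_i^{\alpha/2}\Big)^2\le R\sum_is_iy_i^{\alpha-2}.
\]
As $\alpha-2\ge1$, Jensen's inequality gives $y_i^{\alpha-2}\lesssim\langle e_i,(B^{\alpha-2}+|\Delta|^{\alpha-2})e_i\rangle$. Now \eqref{eq:sq} follows from H\"older's inequality for $\Tr S|\Delta|^{\alpha-2}$.

\step{The case $2<\alpha<3$:} Put $p=\alpha/2$ and write $\cE_K(Z)=J^*(Z\otimes\one)J$. Let $T=(P^{1/2}\otimes\one)J$ and $Z=uPu\otimes\one$, so that $T^*T=Y$ and $T^*ZT=S$. By (F1) and the identity $(TT^*)^p=TY^{p-1}T^*$,
\[
\Tr S^p\le\Tr Z^p(TT^*)^p=\Tr Y^{p-1}T^*Z^pT.
\]
By (F2), $T^*Z^pT\le\cE_K(HP^{p-1}H)$. Since $Y$ is $K$-invariant, Cauchy--Schwarz yields
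\[
\Tr S^p\le\Tr Y^{p-1}HP^{p-1}H\le\big(\Tr SY^{\alpha-2}\big)^{1/2}R^{1/2}.
\]
Finally, (F3) gives $\|Y^{\alpha-2}-(2B)^{\alpha-2}\|_{\alpha/(\alpha-2)}\le\|\Delta\|_\alpha^{\alpha-2}$, and \eqref{eq:sq} follows.
\end{proof}

The next estimate describes the effect of adding one random vector. Its first term carries no extra constant, which allows it to be iterated.

\begin{proposition}\label{prop:step}
Let $H,K,N$ be as in Lemma~\ref{lem:square}. Let $L$ be a proper subspace of $K$, let $v$ be uniform on $K\setminus L$, and put $H'=\cE_{\F_qv}H$. Then
\begin{equation}\label{eq:step}
\big(\E W(H')\big)^\eta\le q^{-(\alpha-1)\eta}\big(W(H)^\eta+Cq\,N^\eta\big).
\end{equation}
If $H,K,L$ are random and $v$ is conditionally uniform, the same holds with $W(H)$ and $N$ replaced by their expectations.
\end{proposition}

\begin{proof}
We may assume $H\ne0$. Put $A=|H|$ and $A_w=g_w(A)$. Since $\pm qH'\le\sum_{a\in\F_q}A_{av}$, fact (F4) gives
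\[
q\|H'\|_\alpha\le\Big\|\sum_aA_{av}\Big\|_\alpha=\Big\|\big[A_{av}^{1/2}A_{bv}^{1/2}\big]_{a,b\in\F_q}\Big\|_\alpha .
\]
Split this block matrix according to $r=b-a$. Each part has one block in each row and column, and these blocks are unitarily equivalent. With $\Omega(w)=\|A^{1/2}A_w^{1/2}\|_\alpha^\alpha$, we obtain
\begin{equation}\label{eq:block}
q^{1-1/\alpha}\|H'\|_\alpha\le\|H\|_\alpha+\sum_{r\ne0}\Omega(rv)^{1/\alpha}.
\end{equation}

By (F1), (F5) and the scalar arithmetic--geometric mean inequality,
\[
\Omega(w)\le\Tr A^{\alpha/2}A_w^{\alpha/2}\le\tfrac12\Tr\big(A^{\alpha-2}A_w^2+A^2A_w^{\alpha-2}\big).
\]
For $r\ne0$, the vector $rv$ is uniform on $K\setminus L$, which contains at least half of $K$. H\"older's inequality and Lemma~\ref{lem:square} thus give
\[
\E\,\Omega(rv)\le2\Tr A^{\alpha-2}\cE_K(H^2)\le2G^{1-2/\alpha}\|\cE_K(H^2)\|_{\alpha/2}\lesssim G\,(N/G)^{\alpha\eta}.
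\]
Applying Minkowski's inequality to \eqref{eq:block}, we get
\[
q^{1-1/\alpha}\big(\E W(H')\big)^{1/\alpha}\le G^{1/\alpha}\big(1+Cq(N/G)^\eta\big).
\]
Raise both sides to the power $\alpha\eta\le1$. The right side is then at most $G^\eta+CqN^\eta$. Since $G^\eta\le W(H)^\eta+N^\eta$, this proves \eqref{eq:step} after enlarging $C$.

The last assertion is Jensen's inequality for the concave function $(x,y)\mapsto(x^\eta+Cq\,y^\eta)^{1/\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Assume $V\ne0$. In each case we generate a random flag $0=L_0\subset L_1\subset\cdots$ with $\dim L_j=j$. Put
\[
H_j=\cE_{L_j}H\ge-B,\qquad W_j=\E W(H_j),\qquad\Xi_j=\E\,\Xi(H_j).
\]
The law of the flag will be invariant under a group that is transitive on nonzero vectors. So each nonzero vector lies in $L_j$ with probability $(q^j-1)/(|V|-1)$. We have $\Xi(H_j)=q^{-j}\sum_{v\in L_j}\Tr HB^{\alpha-2}g_v(H)$ and $\sum_{v\ne0}g_v(H)=-H$. Hence
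\begin{equation}\label{eq:quad}
\Xi_j=q^{-j}\Big(1-\frac{q^j-1}{|V|-1}\Big)\Xi_0\le q^{-j}\Xi_0 .
\end{equation}
By \eqref{eq:breg}, it remains to bound $W_j$.

\step{Uniform subspaces:} Obtain $L_{j+1}$ by adjoining a uniform vector of $V\setminus L_j$. Apply Proposition~\ref{prop:step} with $K=V$. As $\cE_VH_j=0$,
\[
W_{j+1}^\eta\le q^{-(\alpha-1)\eta}\big(W_j^\eta+Cq\,(q^{-j}\Xi_0)^\eta\big).
\]
Iteration gives
\[
W_j^\eta\le\big(q^{-(\alpha-1)j}W_0\big)^\eta+Cq\,(q^{-j}\Xi_0)^\eta\sum_{i\ge1}q^{-(\alpha-2)\eta i}.
\]
The series is bounded uniformly in $q\ge2$, which proves (a).

\step{Lagrangian subspaces:} Let $\dim V=2\ell$. Obtain $L_{j+1}$ by adjoining a uniform vector of $L_j^\perp\setminus L_j$. The number of choices at each step is independent of the past, so the result is a uniform isotropic flag. In particular, $L_\ell$ is a uniform Lagrangian, and given $L_\ell$, each $L_j$ is a uniform $j$-dimensional subspace of it.

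We now have to take $K=L_j^\perp$, and $\delta_j:=\E W(\cE_{L_j^\perp}H)$ need not vanish. We bound it by the quantity that we are trying to estimate. Condition on $L_\ell$ and fix a complement $V'$ of $L_\ell$. Then $L_j^\perp=L_\ell\oplus L'$, where $L'$ is a uniform subspace of $V'$ of dimension $\ell-j$. Part (a), applied to the action of $V'$ on $B+H_\ell$, shows with \eqref{eq:breg} that
\[
\delta_j\lesssim2^{-(\ell-j)}(\Xi_\ell+W_\ell).
\]

Proposition~\ref{prop:step} gives $W_{j+1}^\eta\le2^{-(\alpha-1)\eta}(W_j^\eta+C\,\Xi_j^\eta+C\delta_j^\eta)$. Iterating and using \eqref{eq:quad}, we find
\[
W_j\le C_0\big(2^{-(\alpha-1)j}W_0+2^{-j}\Xi_0+2^{-(\ell-j)}W_\ell\big)\qquad(0\le j\le\ell).
\]
Fix an integer $r\ge0$, depending only on $\alpha$, with $C_02^{-r}\le\frac12$. If $\ell\ge r$, take $j=\ell-r$. Contractivity gives $W_\ell\le W_j$, so the last term can be absorbed:
\[
W_\ell\lesssim2^{-(\alpha-1)\ell}W_0+2^{-\ell}\Xi_0 .
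\]
If $\ell<r$, the same bound follows from $W_\ell\le W_0$. This proves (b).
\end{proof}

The converse bounds will rest on a deterministic estimate.

\begin{lemma}\label{lem:rev}
For any positive semidefinite matrices $Y_1,\dots,Y_r$ and $B$,
\[
\sum_i\Tr Y_i^\alpha\lesssim\sum_i\Tr Y_i^2B^{\alpha-2}+\cB\Big(\sum_iY_i,B\Big).
\]
\end{lemma}

\begin{proof}
Put $T=|\sum_iY_i-B|$ and $Z=B+T$, so that $\sum_iY_i\le Z$. Let $T_i=TZ^{-1}Y_iZ^{-1}T$. Then $\sum_iT_i\le TZ^{-1}T\le T$, and likewise $BZ^{-1}Y_iZ^{-1}B\le B$. From $Y_i^{1/2}=BZ^{-1}Y_i^{1/2}+TZ^{-1}Y_i^{1/2}$ we get $Y_i\le2(B+T_i)$.

Let $\gamma=\min\{1,\alpha-2\}$. By (F2), (F3) and H\"older's inequality,
\[
\Tr Y_i^\alpha\le2\Tr Y_i^{\alpha-\gamma}(B+T_i)^\gamma\le2\Tr Y_i^{\alpha-\gamma}B^\gamma+2\|Y_i\|_\alpha^{\alpha-\gamma}\|T_i\|_\alpha^\gamma .
\]
Write $a=\sum_i\Tr Y_i^\alpha$ and $b=\sum_i\Tr Y_i^2B^{\alpha-2}$. By (F4), $\sum_i\|T_i\|_\alpha^\alpha\le\|T\|_\alpha^\alpha$. Summing over $i$ and using (F5) with H\"older's inequality, we obtain
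\[
a\le2a^{1-\frac{\gamma}{\alpha-2}}b^{\frac{\gamma}{\alpha-2}}+2a^{1-\frac\gamma\alpha}\|T\|_\alpha^\gamma .
\]
One of the two terms is at least $a/2$. Hence $a\lesssim b+\|T\|_\alpha^\alpha$, and \eqref{eq:breg} finishes the proof.
\end{proof}

\section{Reliability Function of Quantum Decoupling}\label{sec:dec}

\subsection{Problem Statement and Main Result}

Let $A$ consist of $\ell\ge1$ qubits and put $d=2^\ell$. Let $\rho_{AE}$ be a state and $\cT:A\to C$ a channel. Its Choi state is $\tau_{A'C}=(\mathrm{id}\otimes\cT)(\Phi)$, where $|\Phi\rangle=d^{-1/2}\sum_i|ii\rangle$. This state is trivial exactly when $\cT$ is constant on states. For a probability measure $\mu$ on the unitaries of $A$, the decoupling error is
\[
\eps_\mu(\rho,\cT)=\E_{U\sim\mu}\,Q_\alpha\big(\cT(U\rho_{AE}U^*)\,\big\|\,\tau_C\otimes\rho_E\big)-1.
\]
We consider the uniform measure on the Clifford group, Haar measure, and the best error that can be guaranteed without knowing the basis of $A$:
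\[
\eps_{\rm Cl},\qquad\eps_{\rm Haar},\qquad
\eps_{\rm opt}(\rho,\cT)=\inf_\mu\ \sup_{U_0}\ \eps_\mu(U_0\rho U_0^*,\cT).
\]
All three vanish if $\rho$ or $\tau$ is trivial. Put
\[
h_\alpha=H_\alpha(A|E)_\rho+H_\alpha(A'|C)_\tau,\qquad\hm=\Hm(A|E)_\rho+\Hm(A'|C)_\tau .
\]

\begin{theorem}\label{thm:dec}
Suppose that $\rho$ and $\tau$ are nontrivial. Let $\eps_n$ be $\eps_{\rm Cl}$, $\eps_{\rm Haar}$ or $\eps_{\rm opt}$, evaluated at $(\rho^{\otimes n},\cT^{\otimes n})$. Then $\eps_n\to0$ if and only if $h_\alpha>0$. In that case
\[
\lim_{n\to\infty}-\frac1n\log\eps_n=\min\big\{\hm,\ (\alpha-1)h_\alpha\big\}.
\]
\end{theorem}

\subsection{Two-Sided One-Shot Bounds}

\begin{proposition}\label{prop:dec}
Let $\Lambda=2^{-\hm}+2^{-(\alpha-1)h_\alpha}$. Each $\eps\in\{\eps_{\rm Cl},\eps_{\rm Haar},\eps_{\rm opt}\}$ satisfies
\[
\nu(\rho)\nu(\tau)\,\Lambda\lesssim\eps(\rho,\cT)\lesssim\Lambda .
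\]
\end{proposition}

\begin{proof}
We treat $\eps_{\rm Cl}$ first, by viewing decoupling as a stabilizer measurement on $AA'$. Put $\omega=\rho_{AE}\otimes\tau_{A'C}$, $F=CE$ and $\sigma=\pi_{AA'}\otimes\omega_F$. Let $V=\F_2^{4\ell}$ act by Pauli conjugations on $AA'$, and give $V$ the commutation form. With $X=\Gamma_\sigma(\omega)$ we have $B=\cE_VX=\sigma^{1/\alpha}$. Every Lagrangian $L$ has $|L|=d^2$, and
\begin{equation}\label{eq:XiW}
\frac{\Xi(X)}{|L|}=2^{-\hm},\qquad\frac{W(X)}{|L|^{\alpha-1}}=2^{-(\alpha-1)h_\alpha}.
\end{equation}

The map $\cE_L$ is the pinching in the joint eigenbasis $\mathcal S_L$ of the Pauli operators in $L$. These bases partition the stabilizer states. Evaluating block by block gives
\begin{equation}\label{eq:basis}
\cB(\cE_LX,B)=\frac1{d^2}\sum_{\psi\in\mathcal S_L}b(\psi),\qquad
b(\psi):=\cB\big(\Gamma_{\omega_F}(d^2\langle\psi|\omega|\psi\rangle),\,\omega_F^{1/\alpha}\big)\ge0.
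\end{equation}
For $|\Phi_U\rangle=(U^*\otimes\one)|\Phi\rangle$, the teleportation identity reads $d^2\langle\Phi_U|\omega|\Phi_U\rangle=\cT(U\rho U^*)$. Therefore $\eps_{\rm Cl}=\E_U\,b(\Phi_U)$.

\step{Upper bound:} Up to phases, there are $2^{\ell^2+2\ell}\prod_{j=1}^\ell(4^j-1)$ Clifford unitaries on $A$ \cite{CRSS}. They give distinct stabilizer states $\Phi_U$. In total there are $2^{2\ell}\prod_{j=1}^{2\ell}(2^j+1)$ stabilizer states on $AA'$ \cite{AG}. The ratio of the two counts is
\[
\frac{\prod_{j=1}^\ell(1-4^{-j})}{\prod_{j=1}^{2\ell}(1+2^{-j})}\ge\prod_{j\ge1}(1-2^{-j})>\frac14 .
\]
Since $b\ge0$, it follows that $\eps_{\rm Cl}\le4\,\E_L\cB(\cE_LX,B)$ for a uniform Lagrangian $L$. By Theorem~\ref{thm:sub}(b) and \eqref{eq:XiW}, $\eps_{\rm Cl}\lesssim\Lambda$.

\step{Lower bound:} Expand in Hermitian Pauli operators, with $P_0=\one$:
\[
\rho=\frac1d\sum_uP_u\otimes\rho_u,\qquad\tau=\frac1d\sum_uP_u^{\mathsf T}\otimes\tau_u,\qquad\tau_u=\frac{\cT(P_u)}{d}.
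\]
Then $\sum_{u\ne0}\chi_{\rho_E}(\rho_u)=d\,2^{-\Hm(A|E)}-1=\nu(\rho)\,d\,2^{-\Hm(A|E)}$, and similarly for $\tau$. Moreover,
\[
\cT(U\rho U^*)-\omega_F=\frac1d\sum_{u\ne0}\cT(UP_uU^*)\otimes\rho_u .
\]
Multiplying $U$ on the right by a uniform Pauli operator attaches orthogonal random signs to these terms. For $u\ne0$, the operator $UP_uU^*$ is a uniform nonidentity Pauli operator up to sign. Hence \eqref{eq:states} gives
\begin{equation}\label{eq:declow}
\eps_{\rm Cl}\ge\frac1{d^2-1}\sum_{u\ne0}\chi_{\rho_E}(\rho_u)\sum_{u'\ne0}\chi_{\tau_C}(\tau_{u'})\ge\nu(\rho)\nu(\tau)\,2^{-\hm}.
\end{equation}

For a fixed Clifford $U$, the vectors $\Phi_{P_uU}$ form a basis $\mathcal S_L$. Apply Lemma~\ref{lem:rev} to $Y_v=g_v(X)/|L|$ with $v\in L$, and average over $U$. By \eqref{eq:XiW} and \eqref{eq:basis},
\[
2^{-(\alpha-1)h_\alpha}\lesssim2^{-\hm}+\eps_{\rm Cl}.
\]
Together with \eqref{eq:declow}, this proves the lower bound.

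\step{The other two errors:} Both bounds are unchanged when $\rho$ is replaced by $U_0\rho U_0^*$. For any $\mu$, averaging $\eps_\mu(U_0\rho U_0^*,\cT)$ over a Haar unitary $U_0$ gives $\eps_{\rm Haar}$. Therefore
\[
\inf_{U_0}\eps_{\rm Cl}(U_0\rho U_0^*,\cT)\le\eps_{\rm Haar}\le\eps_{\rm opt}\le\sup_{U_0}\eps_{\rm Cl}(U_0\rho U_0^*,\cT).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By Proposition~\ref{prop:dec} and additivity, the ratio of $\eps_n$ to $2^{-n\hm}+2^{-n(\alpha-1)h_\alpha}$ lies between two positive constants independent of $n$. Since $\hm\ge h_\alpha$, both assertions follow.
\end{proof}

\begin{remark}
If $A=A_1A_2$ and $\cT$ discards $A_2$, both entropies of $\tau$ equal $\log|A_2|-\log|A_1|$. If $\cT$ measures in a basis, both are zero, and Proposition~\ref{prop:dec} becomes an uncertainty relation with quantum memory for random stabilizer measurements.
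\end{remark}

\section{Reliability Functions of Linear Hashing and Soft Covering}\label{sec:pa}

\subsection{Problem Statement and Main Result}

Let $\rho_{XE}=\sum_{x\in\cX}|x\rangle\langle x|\otimes\rho_x$, where the $\rho_x$ are subnormalized. For a map $h$ from $\cX$ to a set of size $M$, put $h(\rho)=\sum_x|h(x)\rangle\langle h(x)|\otimes\rho_x$. A \emph{hash family} $\cF$ is a finite list of such maps, and its \emph{seed length} is $\log|\cF|$. Its error is
\[
\eps_\cF(\rho)=\E_{h\in\cF}\,Q_\alpha\big(h(\rho)\,\|\,\pi_Z\otimes\rho_E\big)-1 .
\]
Let $\eps_\cF^*(\rho)$ be the largest error over all relabellings of $\rho$ by permutations of its alphabet.

We use the following families $\cF_{n,b}$ at a rate $0<R<\log|\cX|$, for large $n$. Put $q=2^b$, $m=\lceil nR\rceil$, $a=\lceil n\log|\cX|/b\rceil$ and $c=\lceil m/b\rceil$. Encode $\cX^n$ injectively in $\F_q^a$. Apply a uniformly random surjective $\F_q$-linear map onto $\F_q^c$, and keep the first $m$ bits. The seed length is at most $abc$. For $b=1$, this is hashing with a random binary matrix of full rank.

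\begin{theorem}\label{thm:pa}
Let $\rho_{XE}$ be nontrivial and $0<R<H_\alpha(X|E)_\rho$. Let $E_\alpha(R)$ denote the expression \eqref{eq:LQZ}.
\begin{enumerate}
\item[(a)] If $\cF_n=\cF_{n,b_n}$ with $b_n=o(n)$, then $\eps_{\cF_n}(\rho^{\otimes n})$ and $\eps^*_{\cF_n}(\rho^{\otimes n})$ both have reliability function $E_\alpha(R)$.
\item[(b)] Every sequence of hash families with $\lceil nR\rceil$ output bits satisfies
\[
\limsup_{n\to\infty}-\frac1n\log\eps^*_{\cF_n}(\rho^{\otimes n})\le E_\alpha(R).
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:super}
The families in (a) depend on neither $\rho$ nor $\alpha$. Given a seed budget $s_n$ with $s_n/n\to\infty$, the choice $b_n=\lceil n\sqrt{n/s_n}\,\rceil$ uses only $O(\sqrt{ns_n})=o(s_n)$ bits.

In general, a linear budget cannot serve all orders. Take $|\cX|=8$, $R=1$, and $X$ uniform on four letters. Any one hash function has a fibre of size at least $4^n$, and a relabelling moves the support of the source into it. Thus $\eps^*_{\cF_n}\ge(2^{(\alpha-1)n}-1)/|\cF_n|$. Every family with $O(n)$ seed bits, including Toeplitz hashing, therefore fails for this source at large orders under the worst labelling.
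\end{remark}

\subsection{Two-Sided One-Shot Bounds}

\begin{proposition}\label{prop:pa}
Let $\Lambda=M2^{-\Hm(X|E)}+\big(M2^{-H_\alpha(X|E)}\big)^{\alpha-1}$.
\begin{enumerate}
\item[(a)] If $\cX\subseteq\F_q^a$, and $\cF$ consists of all surjective linear maps $\F_q^a\to\F_q^c$, where $M=q^c$, then $\eps_\cF(\rho)\lesssim q^{1/\eta}\Lambda$.
\item[(b)] If $M,|\cX|\ge2$, and all pairs of distinct inputs have the same collision probability under $\cF$, then $\eps_\cF(\rho)\gtrsim\nu(\rho)\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{\emph{Upper bound:}} Extend $\rho$ by zero to $V=\F_q^a$, which changes neither entropy. Let $V$ act by translation, and put $\sigma=\pi_V\otimes\rho_E$. If $h$ has kernel $L$, then $\cE_L\rho$ equals $h(\rho)\otimes\pi_L$ up to a permutation. Hence
\[
Q_\alpha(h(\rho)\|\pi_Z\otimes\rho_E)-1=\cB\big(\cE_L\Gamma_\sigma(\rho),\sigma^{1/\alpha}\big).
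\]
The kernel is uniform, with $|L|=|V|/M$. Also $\Xi(\Gamma_\sigma(\rho))=|V|2^{-\Hm}$ and $W(\Gamma_\sigma(\rho))=(|V|2^{-H_\alpha})^{\alpha-1}$. Theorem~\ref{thm:sub}(a) proves (a).

\step{Lower bound:} Put $N=|\cX|$, $\sigma=\pi_Z\otimes\rho_E$ and $\kappa=2^{-\Hm}=\sum_x\chi_{\rho_E}(\rho_x)$. Since $\rho\le\one\otimes\rho_E$, we have $\kappa\le1$. Cauchy--Schwarz applied to the fibre sizes shows that the collision probability $p$ is at least $(N/M-1)/(N-1)$. By \eqref{eq:states},
\[
\eps_\cF\ge\E_h\chi_\sigma(h(\rho))-1=M\big((1-p)\kappa+p\big)-1\ge\frac{(M-1)(N\kappa-1)}{N-1}\ge\frac{\nu(\rho)}2M\kappa .
\]
Next apply Lemma~\ref{lem:rev} to $Y_x=\Gamma_\sigma(|h(x)\rangle\langle h(x)|\otimes\rho_x)$ and $B=\sigma^{1/\alpha}$. Averaging over $h$ gives $(M2^{-H_\alpha})^{\alpha-1}\lesssim M\kappa+\eps_\cF$. The two estimates prove (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pa}]
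In (a), $q=2^{o(n)}$ and $q^c=2^{nR+o(n)}$. Proposition~\ref{prop:pa}(a), additivity and data processing give $\eps^*_{\cF_n}\le2^{-nE_\alpha(R)+o(n)}$. All pairs have the same collision probability, because $GL_a(\F_q)$ is transitive on nonzero vectors. So Proposition~\ref{prop:pa}(b) gives the matching lower bound on $\eps_{\cF_n}$.

For (b), precompose the given family with a uniform permutation of $\cX^n$. The new family has equal collision probabilities, and its error is at most $\eps^*_{\cF_n}$. Apply Proposition~\ref{prop:pa}(b).
\end{proof}

For soft covering, let $x\mapsto\rho^x$ be a classical-quantum channel with input distribution $P_X$. Let $I_\alpha$ and $I_2^{(\alpha)}$ be the two divergences of $\rho_{XE}$ from $\rho_X\otimes\rho_E$.

\begin{corollary}\label{cor:sc}
Suppose that $P_X$ is the image of the uniform distribution on $\F_2^a$ under a map $\phi$, and that $0<I_\alpha<R<a$. Form a codebook by applying $\phi$ letterwise to a uniform affine subspace of $\F_2^{an}$ of dimension $\lceil nR\rceil$. Let $\rho^{\mathcal C}$ be the average output, counted with multiplicity. Then $\E\,Q_\alpha(\rho^{\mathcal C}\|\rho_E^{\otimes n})-1$ has reliability function
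\[
\min\big\{R-I_2^{(\alpha)},\ (\alpha-1)(R-I_\alpha)\big\}.
\]
\end{corollary}

\begin{proof}
Let $X'$ be uniform on $\F_2^a$, with side information $\rho^{\phi(X')}$. Then $H_\alpha(X'|E)=a-I_\alpha$ and $\Hm(X'|E)=a-I_2^{(\alpha)}$. The covering error averaged over the cosets of $L$ equals the hashing error of a linear surjection with kernel $L$. Apply Proposition~\ref{prop:pa} with $q=2$ and $\log M=an-\lceil nR\rceil$.
\end{proof}

\section{Seed Length of Quantum Privacy Amplification}\label{sec:seed}

\subsection{Problem Statement and Main Result}

Let $s_{\rm q}$ be the least seed length of a family $\cF$ of maps $\{0,1\}^n\to\{0,1\}^m$ such that
\[
\eps_\cF(\rho)\le2^{-t}\quad\text{for all classical-quantum states with }H_\alpha(X|E)_\rho\ge k.
\]
The maps need not be linear, and the dimension of $E$ is arbitrary. Define $s_{\rm c}$ in the same way, but only for classical $E$. Put
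\[
s_*=(\alpha-1)m+\alpha t .
\]

\begin{theorem}\label{thm:seed}
There is a constant $C_\alpha$ such that the following holds whenever $m,t\ge1$ and
\[
\alpha(m+t)+C_\alpha\log n\le k\le n-\alpha(m+t).
\]
\begin{enumerate}
\item[(a)] $s_{\rm c}=(\alpha-1)m+t+O(\log n)$.
\item[(b)] $s_*-8\alpha\le s_{\rm q}\le s_*+(\alpha-2)\max\{m-t,0\}+O(\log n)$.
\item[(c)] If $\delta:=1-k/n\le\frac1{8\alpha}$, then $s_{\rm q}\le\dfrac{s_*}{1-4\alpha\delta}+O(\log n)$, and this bound is attained by an explicit linear family.
\end{enumerate}
\end{theorem}

In the proofs, $M=2^m$ and $\cF=(h_1,\dots,h_D)$. The averages $\E_i$, $\E_z$ and $\E_x$ are uniform over seeds, outputs and inputs.

\subsection{A Quantum Adversary for Every Hash Family}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:seed}(b)]
Suppose that $\cF$ has the required property and $D<2^{s_*-8\alpha}$. Put $r=DM$, so that $4r\le2^{\alpha(m+t)}\le2^{n-k}$. Let $p_i$ be the law of $h_i(x)$ for uniform $x$. Define vectors $v_x\in\mathbb R^r$ by
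\[
v_x(i,z)=D^{-1/2}\big(1_{\{h_i(x)=z\}}-p_i(z)\big),\qquad\Sigma=\E_x\,v_xv_x^* .
\]
Then $\E_xv_x=0$ and $\|v_x\|^2\le2$. Testing $\cF$ on the uniform source without side information, \eqref{eq:states} gives $M\,\E_i\|p_i\|_2^2-1\le\frac12$. Therefore
\[
\Tr\Sigma=1-\E_i\|p_i\|_2^2\ge\tfrac14 .
\]

Let $X$ be uniform, and give the adversary the state
\[
\rho^x=\begin{pmatrix}\frac12&\frac14v_x^*\\[3pt]\frac14v_x&\frac18v_xv_x^*+\frac{c_x}{r}\one\end{pmatrix},\qquad c_x=\frac12-\frac{\|v_x\|^2}{8}\ge\frac14,
\]
on $\mathbb C\oplus\mathbb C^r$. It has trace one, and its Schur complement is $c_x\one/r\ge0$. The marginal is $\rho_E=\frac12\oplus K$, with $K\ge\one/(4r)$ and $\Tr K=\frac12$. Thus $\rho^x\le4r\rho_E$, and $H_\alpha(X|E)\ge n-\log(4r)\ge k$.

The lower left block of $\Delta_{i,z}:=\E_x[1_{\{h_i(x)=z\}}\rho^x]-\rho_E/M$ is
\[
\tfrac14\E_x[1_{\{h_i(x)=z\}}v_x]=\tfrac14\sqrt D\,\Sigma e_{i,z},
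\]
where $e_{i,z}$ is a standard basis vector. In \eqref{eq:chi}, keep only the terms in which the eigenvalue $\frac12$ has exponent $-1/\alpha$ and an eigenvalue of $K$ has exponent $(1-\alpha)/\alpha$. With \eqref{eq:states} and Cauchy--Schwarz, this gives
\[
\eps_\cF(\rho)\ge M\,\E_i\sum_z\chi_{\rho_E}(\Delta_{i,z})
\ge\frac M{16}\Tr\Sigma K^{\frac{1-\alpha}{\alpha}}\Sigma
\ge\frac M{16}\,\frac{(\Tr\Sigma)^2}{\Tr K^{1-1/\alpha}} .
\]
Since $\Tr K^{1-1/\alpha}\le r^{1/\alpha}$, we conclude that
\[
\eps_\cF(\rho)\ge2^{-8}\Big(\frac{M^{\alpha-1}}{D}\Big)^{1/\alpha}>2^{-t},
\]
a contradiction.
\end{proof}

\subsection{Bounds from the Collision Error}

Put $\sigma=\pi_Z\otimes\rho_E$, $\Delta_i=h_i(\rho)-\sigma$, $u_i=\|\sigma^{-1/4}\Delta_i\sigma^{-1/4}\|_2^2$ and $u=\E_iu_i$.

\begin{lemma}\label{lem:coll}
We have $\eps_\cF(\rho)\lesssim u^{2/\alpha}M^{1-2/\alpha}+uM^{\alpha-2}$. If $E$ is classical, then $\eps_\cF(\rho)\lesssim uM^{\alpha-2}$.
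\end{lemma}

\begin{proof}
Since $0\le h_i(\rho)\le M\sigma$, both $\|\sigma^{-1/2}\Delta_i\sigma^{-1/2}\|_\infty$ and $\Tr\Delta_i^2\sigma^{-1}$ are at most $M$. Apply the three-lines theorem for Schatten norms \cite{Beigi} to $\zeta\mapsto\sigma^{(\zeta-2)/4}\Delta_i\sigma^{(\zeta-2)/4}$, with exponent $\infty$ on $\operatorname{Re}\zeta=0$ and exponent $2$ on $\operatorname{Re}\zeta=1$. At $\zeta=2/\alpha$ it gives
\[
\|\Gamma_\sigma(\Delta_i)\|_\alpha^\alpha\le u_iM^{\alpha-2}.
\]
H\"older's inequality in \eqref{eq:chi} gives $\chi_\sigma(\Delta_i)\le u_i^{2/\alpha}M^{1-2/\alpha}$. For classical $E$ we have $\chi_\sigma(\Delta_i)=u_i$. Now use \eqref{eq:states} and average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seed}(a)]
\textbf{\emph{Lower bound:}} Let $X$ be uniform on a largest fibre of $h_1$. Its entropy is at least $n-m\ge k$, and its error is at least $(M^{\alpha-1}-1)/D$.

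\step{Upper bound:} Choose the $h_i$ as independent uniform functions. For $P:\{0,1\}^n\to\mathbb R$ put
\[
F_i(P)=\Big\|\sum_xP(x)(e_{h_i(x)}-\pi_Z)\Big\|_2,\qquad F(P)=\big(\E_iF_i(P)^2\big)^{1/2},
\]
where $\pi_Z$ is viewed as a vector. For a nonempty set $T$, the variable $F_i(1_T)$ has mean at most $\sqrt{|T|}$. It changes by at most $\sqrt2$ when one value of $h_i$ on $T$ changes. McDiarmid's inequality therefore gives $\E\,e^{cF_i(1_T)^2/|T|}\le2$ for an absolute constant $c>0$. By Markov's inequality,
\[
\Pr\big[\,cD\,F(1_T)^2>|T|(D+2n|T|)\,\big]\le e^{-2n|T|}.
\]
There are at most $2^{nj}$ sets of size $j$. A union bound yields a family with $F(1_T)\lesssim\sqrt{|T|}+|T|\sqrt{n/D}$ for all $T$.

Write a distribution as $P=\int_0^1 1_{T_\lambda}\,d\lambda$ with $T_\lambda=\{P>\lambda\}$. Then $\int|T_\lambda|\,d\lambda=1$, and
\[
\int\sqrt{|T_\lambda|}\,d\lambda\le\sum_jP_j^\downarrow j^{-1/2}\le\sqrt{2n}\,\|P\|_2 .
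\]
Since $F$ is a seminorm, $F(P)^2\lesssim n(\|P\|_2^2+1/D)$. Averaging over classical side information gives $u\lesssim nM(2^{-k}+1/D)$. By Lemma~\ref{lem:coll}, the error is $O(nM^{\alpha-1}(2^{-k}+1/D))$. So $D=O(nM^{\alpha-1}2^t)$ suffices when $C_\alpha$ is large.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:seed}(b)]
Let $0<\gamma\le1$. By the Chernoff bound and a union bound over pairs, some family of size $\lceil6nM/\gamma^2\rceil$ has all collision probabilities at most $(1+\gamma)/M$. The numbers $\Tr\rho_x\rho_E^{-1/2}\rho_{x'}\rho_E^{-1/2}$ are nonnegative and sum to one. Those with $x=x'$ sum to $2^{-H_2}$. Hence $u\le M2^{-k}+\gamma$, as in \cite{TSSR}.

Take
\[
\gamma=c\,\min\big\{2^{-\alpha t/2}M^{1-\alpha/2},\ 2^{-t}M^{2-\alpha}\big\},
\]
with $c>0$ small and depending only on $\alpha$. For large $C_\alpha$ we have $M2^{-k}\le\gamma$, and Lemma~\ref{lem:coll} gives error at most $2^{-t}$. The seed length is $\max\{s_*,(2\alpha-3)m+2t\}+O(\log n)$, as claimed.
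\end{proof}

\subsection{Polynomial Evaluation at High Entropy Rate}

\begin{proof}[Proof of Theorem~\ref{thm:seed}(c)]
Let
\[
s=\Big\lceil\frac{s_*+\alpha\log(C_0n)}{1-4\alpha\delta}\Big\rceil,\qquad D=2^s,\qquad j=\Big\lfloor\frac n{2s}\Big\rfloor,
\]
where $C_0\ge1$ is fixed at the end. We have $s_*\le\delta n$ and $\log n\le n/C_\alpha$. So for $C_\alpha$ large in terms of $C_0$, we get $m\le s\le n/2$ and $j\ge n/(4s)$.

Read the first $2js$ bits of $x$ as a polynomial over $\F_D$ of degree less than $2j$. Let $h_i(x)$ be the first $m$ bits of its value at $i\in\F_D$. For uniform $x$, the values $h_i(x)$ are uniform and $2j$-wise independent.

Put $f(x)=2^n\Gamma_{\rho_E}(\rho_x)$ and $B=\E_xf(x)=\rho_E^{1/\alpha}$. The entropy assumption says that $\E_x\Tr f(x)^\alpha\le2^{(\alpha-1)(n-k)}$. Define
\[
H_{i,z}=\E_x[f(x)\mid h_i(x)=z]-B,\qquad w=\big(\E_{i,z}\|H_{i,z}\|_\alpha^\alpha\big)^{1/\alpha}.
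\]
By \eqref{eq:breg}, H\"older's inequality and $\|B\|_\alpha=1$,
\begin{equation}\label{eq:w}
\eps_\cF(\rho)=\E_{i,z}\cB(B+H_{i,z},B)\lesssim w^2+w^\alpha .
\end{equation}

Let $\beta=\alpha/(\alpha-1)$. By duality, and by splitting into positive and negative parts, there are $Y_{i,z}\ge0$ with
\[
\E_{i,z}\Tr Y_{i,z}^\beta\le1,\qquad w\le2\,|\E_{i,z}\Tr Y_{i,z}H_{i,z}| .
\]
Put
\[
\Omega=\E_{i,z}Y_{i,z}^\beta,\qquad y_{i,z}=D^{-1}\Omega^{-\frac1{2\beta}}Y_{i,z}\Omega^{-\frac1{2\beta}},\qquad b=\Big(\frac{M^{\alpha-1}}{D}\Big)^{1/\alpha}.
\]
As $Y_{i,z}^\beta\le DM\,\Omega$, operator monotonicity gives $0\le y_{i,z}\le b\one$. Operator concavity gives $\sum_i\E_zy_{i,z}\le\one$. The centered matrices $\xi_i=y_{i,h_i(x)}-\E_zy_{i,z}$ therefore satisfy $\|\xi_i\|_\infty\le b$ and $\sum_i\E_x\xi_i^2\le b\one$. For $Z(x)=\sum_i\xi_i$, Lemma~\ref{lem:mom} yields
\[
\E_xZ(x)^{2j}\le\kappa^{2j}\one,\qquad\kappa=jb+2\sqrt{jb}.
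\]

By construction,
\[
\E_{i,z}\Tr Y_{i,z}H_{i,z}=\E_x\Tr f(x)\,\Omega^{\frac1{2\beta}}Z(x)\,\Omega^{\frac1{2\beta}} .
\]
For $\lambda>0$, functional calculus gives $\pm Z\le\lambda\one+\lambda|Z/\lambda|^{2j/\beta}$. Since $f\ge0$, H\"older's inequality and (F1) give
\begin{align*}
\frac w2&\le\lambda\Tr B\,\Omega^{1/\beta}+\lambda\big(\E_x\Tr f^\alpha\big)^{1/\alpha}\big(\E_x\Tr\Omega\,(Z/\lambda)^{2j}\big)^{1/\beta}\\
&\le\lambda+\lambda\big(2^{n-k}(\kappa/\lambda)^{2j}\big)^{1/\beta}.
\end{align*}
Choosing $\lambda=\kappa2^{(n-k)/(2j)}$ gives $w\le4\lambda$. Our choice of $s$ ensures that
\[
\theta:=jb\,2^{(n-k)/j}\le nbD^{4\delta}\le2^{-t}/C_0\le1 .
\]
Hence $w\le12\sqrt\theta$. By \eqref{eq:w} the error is $O(\theta)$, which is at most $2^{-t}$ when $C_0$ is large.
\end{proof}

\section{Conclusion and Discussion}\label{sec:con}

Full independence is not needed for security at high R\'enyi orders. Clifford unitaries and linear maps have the same reliability functions as Haar unitaries and random binning at every finite order above two. The mixed-order divergence of \cite{LQZ} has two further roles here. It absorbs the failure of Rosenthal's inequality for random subspaces, and it forces a longer seed against quantum adversaries.

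Three questions remain open.
\begin{enumerate}
\item Theorem~\ref{thm:seed} leaves a gap when $t<m$ and the entropy rate is bounded away from one. It also does not cover keys whose length is close to the entropy. Is $s_*$ the right value throughout the range of that theorem?
\item Our constants depend on $\alpha$ and are not optimized. Their sharp growth would be relevant to the max-divergence, which we have not treated.
\item Our optimality statements concern the worst basis or labelling. They do not determine the exponent of a unitary or hash function tailored to one known source.
\end{enumerate}

\appendix
\section{Auxiliary Lemmas}

The following facts are standard. Here $A,B,A_i\ge0$, and \cite{Bhatia} is a general reference.
\begin{enumerate}
\item[(F1)] For $p\ge1$, $\Tr(B^{1/2}AB^{1/2})^p\le\Tr A^pB^p$ (Araki--Lieb--Thirring \cite{Araki}).
\item[(F2)] The function $x^\gamma$ is operator monotone and operator concave for $0<\gamma\le1$. For a contraction $u$ and $1\le p\le2$, $(u^*Au)^p\le u^*A^pu$.
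\item[(F3)] For $0<\gamma\le1$ and $p\ge1$, $\|A^\gamma-B^\gamma\|_{p/\gamma}\le\|A-B\|_p^\gamma$ (Birman--Koplienko--Solomyak; see \cite{Ando}).
\item[(F4)] For $p\ge1$, $\sum_i\Tr A_i^p\le\Tr(\sum_iA_i)^p$ \cite{McCarthy}. If $\pm H\le A$, then $\|H\|_p\le\|A\|_p$.
\item[(F5)] In terms of eigenpairs $(a_i,e_i)$ of $A$ and $(b_j,f_j)$ of $B$, one has $\Tr A^xB^y=\sum_{i,j}|\langle e_i,f_j\rangle|^2a_i^xb_j^y$. Scalar inequalities can thus be applied term by term to such traces.
\end{enumerate}

The next lemma is proved by the familiar decomposition into creation, annihilation and degree-preserving parts.

\begin{lemma}\label{lem:mom}
Let $\xi_1,\dots,\xi_D$ be finitely supported, centered, $2j$-wise independent Hermitian random matrices. Suppose that $\|\xi_i\|_\infty\le b$ and $\sum_i\E\xi_i^2\le b\one$. Then $Z=\sum_i\xi_i$ satisfies
\[
\E Z^{2j}\le\big(jb+2\sqrt{jb}\big)^{2j}\one .
\]
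\end{lemma}

\begin{proof}
The moment is unchanged if we make the $\xi_i$ fully independent. On the Hilbert space of vector-valued functions of $(\xi_i)$, let $\E_i$ average over the $i$th variable and put $N_i=\mathrm{id}-\E_i$. Let $\mathcal P_j$ be the span of the functions that depend on at most $j$ variables. The $N_i$ are commuting projections, and $\sum_i\|N_iF\|^2\le j\|F\|^2$ for $F\in\mathcal P_j$. Moreover,
\[
\sum_i\|\xi_i\E_iF\|^2=\sum_i\|(\E\xi_i^2)^{1/2}\E_iF\|^2\le\sum_i\|(\E\xi_i^2)^{1/2}F\|^2\le b\|F\|^2 .
\]
Centering gives
\[
\langle G,\xi_iF\rangle=\langle N_iG,\xi_iN_iF\rangle+\langle N_iG,\xi_i\E_iF\rangle+\langle\xi_i\E_iG,N_iF\rangle .
\]
Summing and applying Cauchy--Schwarz, we get $|\langle G,ZF\rangle|\le(jb+2\sqrt{jb})\|G\|\|F\|$ for $F,G\in\mathcal P_j$. Multiplication by $Z$ raises the degree by at most one. So $\|Z^j\psi\|\le(jb+2\sqrt{jb})^j$ for every constant unit vector $\psi$, which is the claim.
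\end{proof}

\begin{thebibliography}{99}\small

\bibitem{LQZ} S.-B. Li, H. Qiu, X. Zhang: Reliability functions of quantum soft covering and privacy amplification via a mixed-order R\'enyi divergence. arXiv:2607.27015 (2026).

\bibitem{Renner} R. Renner: Security of quantum key distribution. PhD thesis, ETH Z\"urich (2005).

\bibitem{TSSR} M. Tomamichel, C. Schaffner, A. Smith, R. Renner: Leftover hashing against quantum side information. IEEE Trans. Inf. Theory 57, 5524--5535 (2011).

\bibitem{DBWR} F. Dupuis, M. Berta, J. Wullschleger, R. Renner: One-shot decoupling. Commun. Math. Phys. 328, 251--284 (2014).

\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, M. Tomamichel: On quantum R\'enyi entropies: a new generalization and some properties. J. Math. Phys. 54, 122203 (2013).

\bibitem{WWY} M. M. Wilde, A. Winter, D. Yang: Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy. Commun. Math. Phys. 331, 593--622 (2014).

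\bibitem{Webb} Z. Webb: The Clifford group forms a unitary 3-design. Quantum Inf. Comput. 16, 1379--1400 (2016).

\bibitem{Zhu} H. Zhu: Multiqubit Clifford groups are unitary 3-designs. Phys. Rev. A 96, 062336 (2017).

\bibitem{LQZ2} S.-B. Li, H. Qiu, X. Zhang: Strong converse exponents of quantum soft covering and privacy amplification. arXiv:2608.16452 (2026).

\bibitem{Dupuis} F. Dupuis: Privacy amplification and decoupling without smoothing. IEEE Trans. Inf. Theory 69, 7784--7792 (2023).

\bibitem{BCY} M. Berta, H.-C. Cheng, Y. Yao: Tight any-shot quantum decoupling. arXiv:2602.17430 (2026).

\bibitem{chi} Exact $\chi^2$ identities for quantum decoupling and convex splitting. arXiv:2612.23159 (2026).

\bibitem{CGLQ} H.-C. Cheng, L. Gao, S.-B. Li, H. Qiu: Exponential analysis for trace-distance errors in quantum information theory. arXiv:2611.34468 (2026).

\bibitem{RC} B. Regula, H.-C. Cheng: Sharp one-shot bounds and optimal exponents of universal randomness extraction. arXiv:2611.33270 (2026).

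\bibitem{PB1} M. Pathegama, A. Barg: R\'enyi divergence guarantees for hashing with linear codes. arXiv preprint (2024).

\bibitem{YL} H. Yan, C. Ling: Smoothing linear codes by R\'enyi divergence and applications to security reduction. arXiv preprint (2024).

\bibitem{PB2} M. Pathegama, A. Barg: R\'enyi divergence-based uniformity guarantees for $k^*$-universal hash functions. arXiv preprint (2024).

\bibitem{DD} M. Dhar, Z. Dvir: Linear hashing with $\ell_\infty$ guarantees and two-sided Kakeya bounds. Proc. FOCS (2022).

\bibitem{ADMPT} N. Alon, M. Dietzfelbinger, P. B. Miltersen, E. Petrank, G. Tardos: Linear hash functions. J. ACM 46, 667--683 (1999).

\bibitem{JKZ} M. Jaber, V. M. Kumar, D. Zuckerman: Linear hashing is optimal. Proc. STOC (2025).

\bibitem{Kittaneh} F. Kittaneh: Norm inequalities for certain operator sums. J. Funct. Anal. 143, 337--348 (1997).

\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf: Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM J. Comput. 38, 1695--1708 (2008).

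\bibitem{BFSS} M. Berta, O. Fawzi, V. B. Scholz, O. Szehr: Variations on classical and quantum extractors. Proc. ISIT (2014).

\bibitem{BCWW} H. Buhrman, R. Cleve, J. Watrous, R. de Wolf: Quantum fingerprinting. Phys. Rev. Lett. 87, 167902 (2001).

\bibitem{BR} M. Bellare, J. Rompel: Randomness-efficient oblivious sampling. Proc. FOCS (1994).

\bibitem{CW} K. Cheng, R. Wu: Matrix samplers and quantum-proof extractors: their correspondence and almost-optimal constructions. arXiv:2610.37122 (2026).

\bibitem{Tomamichel} M. Tomamichel: Quantum Information Processing with Finite Resources. Springer (2016).

\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor, N. J. A. Sloane: Quantum error correction via codes over GF(4). IEEE Trans. Inf. Theory 44, 1369--1387 (1998).

\bibitem{AG} S. Aaronson, D. Gottesman: Improved simulation of stabilizer circuits. Phys. Rev. A 70, 052328 (2004).

\bibitem{Beigi} S. Beigi: Sandwiched R\'enyi divergence satisfies data processing inequality. J. Math. Phys. 54, 122202 (2013).

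\bibitem{Bhatia} R. Bhatia: Matrix Analysis. Springer (1997).

\bibitem{Araki} H. Araki: On an inequality of Lieb and Thirring. Lett. Math. Phys. 19, 167--170 (1990).

\bibitem{Ando} T. Ando: Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. Math. Z. 197, 403--409 (1988).

\bibitem{McCarthy} C. A. McCarthy: $c_p$. Israel J. Math. 5, 249--271 (1967).

\end{thebibliography}
\end{document}
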